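# Riemannian Smoothing Gradient Type Algorithms Converge to Local Minimizers of Generic Nonsmooth Problems on Compact Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)+h(\mathcal A(x))$ over a compact submanifold, where $f$ and $\mathcal A$ are smooth, $h$ is Lipschitz, and all data except $f$ are definable (for instance, semialgebraic). Riemannian smoothing gradient methods are known to reach approximately stationary points. We prove that on generic instances they find strong local minimizers. If $h$ is weakly convex, then for almost every linear perturbation of $f$ the iterates converge from every initial point, and the limit is a strong local minimizer for almost every initial point. With smoothing parameters of order $k^{-a}$, $0<a<1$, the distance to the limit is $\mathcal O(k^{-a})$. No injected noise, surjectivity or transversality is needed. The stochastic method also converges to strong local minimizers, with no lower bound on its noise. If $\mathcal A$ is translated generically as well, these conclusions hold for every definable Lipschitz $h$, including functions that are not Clarke regular. An example shows that the translation cannot be omitted.

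## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal M}\ \varphi(x):=f(x)+h(\mathcal A(x)),\tag{1.1}$$

where $\mathcal M\subset\mathbb R^n$ is a compact submanifold, $f$ and $\mathcal A:\mathbb R^n\to\mathbb R^m$ are smooth, and $h$ is a Lipschitz function whose proximal points can be computed. Sparse principal component analysis and the compressed modes problem have this form.

For linear $\mathcal A$ and weakly convex $h$, Peng, Wu, Hu and Deng [1] proposed to take one Riemannian gradient step on $f+h_{\mu_k}\circ\mathcal A$ at iteration $k$, where $h_\mu$ is the Moreau envelope and $\mu_k\downarrow0$. They obtained a generalized $\epsilon$-stationary point in $\mathcal O(\epsilon^{-3})$ iterations, or in $\mathcal O(\epsilon^{-5})$ iterations with stochastic gradients.

Such a guarantee does not distinguish a minimizer from a saddle point. In principal component analysis, for example, every eigenvector is stationary. We show that the same algorithms generically converge to local minimizers, even without weak convexity.

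### 1.1 Related works

#### 1.1.1 Smoothing and splitting methods

The Euclidean $\mathcal O(\epsilon^{-3})$ bound is due to Böhm and Wright [2]. Beck and Rosset [3] treated manifolds independently of [1]. Later work gives an $\mathcal O(\epsilon^{-3})$ stochastic method [4] and an $\mathcal O(\epsilon^{-2})$ ADMM under a compatibility condition between the manifold and the regularizer [5]. Tao [6] and Xu, Li and Pong [7] proved whole-sequence convergence of Euclidean smoothing methods under Kurdyka–Łojasiewicz assumptions. These results concern first-order stationarity.

#### 1.1.2 Avoiding saddle points by random initialization

Gradient descent avoids strict saddles of smooth functions from almost every initial point [8]. Muşat and Boumal [9] developed a nonautonomous version of this theory. Davis and Drusvyatskiy [10] proved that proximal methods avoid active strict saddles of weakly convex functions. Applied to (1.1), those methods require an exact subproblem solution at each step. Qiu, Ma, Milzarek and Zhang [11] gave a pathwise theory for stochastic methods that needs no noise excitation.

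#### 1.1.3 Avoiding saddle points by injected noise

Bianchi, Hachem and Schechtman [12] and Davis, Drusvyatskiy and Jiang [13] proved generic convergence of noisy subgradient methods to local minimizers. They assume weak convexity and Clarke regularity, respectively. The introduction of [13] asks whether regularity can be removed and whether one can do without noise. Recent examples show that stochastic subgradient methods can be attracted to nonminimizing points of nonregular functions [14, 15].

### 1.2 Main contributions

Call $x^*$ a *strong local minimizer* if $\varphi(x)\ge\varphi(x^*)+c\|x-x^*\|^2$ for some $c>0$ and all nearby $x\in\mathcal M$. For definable data we prove three results.

1. For weakly convex $h$ and generic $f$, the smoothing gradient method converges at the rate $\mathcal O(\mu_k)$. Its limit is a strong local minimizer unless the initial point lies in a set of Hausdorff dimension at most $\dim\mathcal M-1$ (Theorem 1).
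2. From almost every initial point, the stochastic method converges almost surely to a strong local minimizer. The sampling noise may be degenerate (Theorem 2).
3. After a generic translation of $\mathcal A$, both results hold for every definable Lipschitz $h$ (Theorem 3).

Thus, for problems of the form (1.1), one proximal evaluation of $h$ per step removes the need for both noise and regularity. To our knowledge, saddle avoidance was not known for these methods even when $h=\|\cdot\|_1$. We make no claim about the subgradient method itself.

The difficulty is that the curvature of the smoothed objectives grows like $1/\mu_k$ while their critical points move. The iteration maps have no common fixed point at which to linearize. We instead show that the *resolvents* of the Hessians converge, and that their tangent–normal coupling is $o(\sqrt{\mu_k})$ along the iterates. This is small enough to preserve a fixed cone.

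We borrow the proximal parametrization for genericity arguments from Drusvyatskiy, Ioffe and Lewis [16], and the pulling back of exceptional sets from [8]. Fixing the sample path is the viewpoint of [11]. Invariant cones, time windows in stochastic approximation, and proximal hulls [17] are classical.

### 1.3 Notation

We write $d=\dim\mathcal M\ge1$, and $\mathcal P_x$ for the orthogonal projection onto $T_x\mathcal M$. We fix a closed ball $\mathbb B\supset\mathcal M$. The pseudoinverse of a matrix $P$ is $P^\dagger$. Positive constants $c,C$ may change from line to line but do not depend on $x$, $\mu$ or $k$. Constants in convergence rates may depend on the instance and on the run.

## 2 Preliminaries

### 2.1 Riemannian optimization

Let $\mathcal M$ be compact and $C^3$. Let $\mathcal R:T\mathcal M\to\mathcal M$ be a $C^2$ retraction, so that $\mathcal R_x(0)=x$ and $D\mathcal R_x(0)=\mathrm{id}$. Compactness gives

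$$\|(I-\mathcal P_x)(x'-x)\|\le C\|x'-x\|^2\qquad(x,x'\in\mathcal M).\tag{2.1}$$

The remainder $\Xi(x,w)=\mathcal R_x(\mathcal P_xw)-x-\mathcal P_xw$ is $C^2$ and vanishes with its first derivatives at $w=0$. Hence, for bounded $t$, on $\mathcal M\times\{\|w\|\le t\}$,

$$\|\Xi(x,w)\|\le C\|w\|^2\quad\text{and}\quad\Xi\text{ is }Ct\text{-Lipschitz}.\tag{2.2}$$

### 2.2 Definable functions

"Definable" refers to a fixed o-minimal structure on the real field, such as the semialgebraic sets. We use the following facts [18].

- Sets described by first-order formulas in definable data are definable.
- For each $p$, the domain of a definable function splits into finitely many $C^p$ cells on which the function is $C^p$. In particular, a definable set without interior is null and nowhere dense.
- The frontier $\overline S\setminus S$ of a nonempty definable set has smaller dimension than $S$.
- Definable functions of one variable have one-sided limits in $[-\infty,\infty]$.
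- The members of a definable family have a uniformly bounded number of connected components.

**Lemma 1.** *Let $\beta:\mathbb R^d\times(0,\mu_0)\to\mathbb R$ be bounded and definable. For every $y$ outside a closed null set, there are a neighborhood $V$ and $\mu_*>0$ such that $\beta$ is $C^2$ on $V\times(0,\mu_*)$, with bounded first and second derivatives in $y$.*

*Proof.* The points with this property form an open definable set, so it suffices to prove density. The set where $\beta$ is not $C^2$ has dimension at most $d$, and its frontier has dimension less than $d$. Every open set therefore contains a box $V$ such that $\beta$ is $C^2$ on some $V\times(0,\mu_*)$.

On segments parallel to the $i$th axis, $\partial_i\beta$ changes sign a uniformly bounded number of times. Since $\beta$ is bounded, $\int_V|\partial_i\beta(y,\mu)|\,dy\le C$. By Fatou's lemma, $\lim_{\mu\downarrow0}|\partial_i\beta(y,\mu)|$ is finite almost everywhere. Hence one of the definable sets

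$$\{y\in V:\ |\partial_i\beta(y,\mu)|\le j\text{ for all }\mu<\min(\mu_*,1/j)\}$$

has positive measure, and so contains a box. Apply this argument successively to all first derivatives, and then to their derivatives. ∎

### 2.3 Subdifferential and Moreau envelope

The following assumption is in force throughout.

**Assumption 1.**

- **A:** $\mathcal M$ is a compact definable $C^3$ submanifold, and $\mathcal R$ is a $C^2$ retraction.
- **B:** $f$ and $\mathcal A$ are $C^2$ on $\mathbb R^n$. The map $\mathcal A$ is definable and $\ell_{\mathcal A}$-Lipschitz on $\mathbb B$, with $\ell_{\mathcal A}>0$.
- **C:** $h:\mathbb R^m\to\mathbb R$ is definable and $\ell_h$-Lipschitz.

Let $h_\mu(w)=\min_z\{h(z)+\|z-w\|^2/(2\mu)\}$, and let $\operatorname{prox}_{\mu h}(w)$ be the nonempty set of minimizers. Put $h_0=h$ and $F_\mu=f+h_\mu\circ\mathcal A$. Each $h_\mu$ is $\ell_h$-Lipschitz, and the identity $h_{\mu+t}=(h_\mu)_t$ gives

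$$|F_\mu-F_{\mu'}|\le\ell_h^2|\mu-\mu'|/2.\tag{2.3}$$

A *smoothed gradient* at $(x,\mu)$ is any vector $e$ obtained from

$$z\in\operatorname{prox}_{\mu h}(\mathcal A(x)),\quad Y=\frac{\mathcal A(x)-z}{\mu},\quad g=\nabla f(x)+D\mathcal A(x)^\top Y,\quad e=\mathcal P_xg.\tag{2.4}$$

Here $\|Y\|\le\ell_h$. Using $z$ as a competitor in the definition of $h_\mu(\mathcal A(x'))$ gives

$$F_\mu(x')\le F_\mu(x)+\langle g,x'-x\rangle+\tfrac12(\ell_{\mathcal A}^2/\mu+C)\|x'-x\|^2\qquad(x'\in\mathbb B).\tag{2.5}$$

A point $x\in\mathcal M$ is *stationary* if $0\in\mathcal P_x(\nabla f(x)+D\mathcal A(x)^\top\partial h(\mathcal A(x)))$, where $\partial h$ is the limiting subdifferential. Since $\partial h$ is bounded and has closed graph, the stationary set is compact. Moreover, $Y\in\partial h(z)$ in (2.4). Hence any limit of points along which $\mu\to0$ and $e\to0$ is stationary.

Suppose now that $h$ is $\rho$-weakly convex, meaning that $h+\frac\rho2\|\cdot\|^2$ is convex, with $\rho>0$. For $0<\mu\le\mu_0:=1/(2\rho)$, the following facts are standard [2, 17]. The proximal point is unique, $h_\mu$ is $2\rho$-weakly convex, $\nabla h_\mu$ is $\mu^{-1}$-Lipschitz, and $\partial_\mu h_\mu=-\frac12\|\nabla h_\mu\|^2$. Thus $e=\operatorname{grad}F_\mu(x)$, and (2.1) gives

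$$F_\mu(x')\ge F_\mu(x)+\langle\operatorname{grad}F_\mu(x),x'-x\rangle-C\|x'-x\|^2\qquad(x,x'\in\mathcal M).\tag{2.6}$$

If $Y=\nabla h_{\mu'}(w)$, then also $Y=\nabla h_\mu(w+(\mu-\mu')Y)$. Consequently

$$\|\operatorname{grad}F_\mu(x)-\operatorname{grad}F_{\mu'}(x)\|\le C|\mu-\mu'|/\mu.\tag{2.7}$$

## 3 Nondegenerate stationary points

In this section $h$ is weakly convex.

### 3.1 Definition and genericity

Fix a finite atlas of definable charts $\psi:U\to\mathcal M$. We take $U\subset\mathbb R^d$ to be an open ball, and $\psi$ to be the inverse of a coordinate projection on a neighborhood of $\overline U$. Put

$$\hat f=f\circ\psi,\qquad G_\mu=h_\mu\circ\mathcal A\circ\psi,\qquad\hat F_\mu=\hat f+G_\mu.$$

There is $\kappa>0$ such that every $G_\mu$, $0\le\mu\le\mu_0$, is $\kappa$-weakly convex on $\overline U$. Set $\lambda=1/(2\kappa)$ and

$$E_\mu(y)=\min_{\xi\in\overline U}\Big\{G_\mu(\xi)+\frac{\|\xi-y\|^2}{2\lambda}\Big\}.$$

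This second envelope is used only in the analysis. Its minimizer $p_\mu(y)=y-\lambda\nabla E_\mu(y)$ is unique and $2$-Lipschitz in $y$. For $\xi\in U$,

$$w\in\partial G_\mu(\xi)\iff\xi=p_\mu(\xi+\lambda w).\tag{3.1}$$

By Danskin's formula, $\partial_\mu E_\mu(y)=(\partial_\mu G_\mu)(p_\mu(y))$ for $\mu>0$. This function is bounded and definable.

**Definition 1.** A point $\bar y$ is *regular* if there are a ball $V$ around it and $\mu_*>0$ such that:

- $E_0$ is $C^3$ on $V$, and $Dp_0$ has constant rank there;
- $\partial_\mu E_\mu(y)$ is $C^2$ on $V\times(0,\mu_*)$, with bounded first and second derivatives in $y$.

By cell decomposition and Lemma 1, the regular points form an open set of full measure. Integration in $\mu$ shows that, on $V$,

$$\|p_\mu-p_{\mu'}\|+\|Dp_\mu-Dp_{\mu'}\|\le C|\mu-\mu'|\qquad(0\le\mu,\mu'<\mu_*).\tag{3.2}$$

Define

$$\Phi_\mu(y)=\nabla\hat f(p_\mu(y))+(y-p_\mu(y))/\lambda.$$

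If $\mu>0$ and $p_\mu(y)\in U$, then $\Phi_\mu(y)=\nabla\hat F_\mu(p_\mu(y))$. For $\mu=0$, the chain rule [17, Theorem 10.6] gives $\partial G_0=D(\mathcal A\circ\psi)^\top\partial h(\mathcal A\circ\psi)$. The stationary points $\bar x=\psi(\bar\xi)$ therefore correspond exactly to the zeros $\bar y=\bar\xi-\lambda\nabla\hat f(\bar\xi)$ of $\Phi_0$ in $p_0^{-1}(U)$.

**Definition 2.** A stationary point is *nondegenerate* if, in some chart of the atlas, $\bar y$ is regular and $D\Phi_0(\bar y)$ is invertible. We call $f$ *nondegenerate* if all stationary points are nondegenerate.

For $h=0$, this says that $f$ is a Morse function on $\mathcal M$.

**Proposition 1.** *A nondegenerate $f$ has finitely many stationary points, and nondegeneracy is an open condition in $C^2(\mathcal M)$. Let $q_1,\dots,q_N$ be $C^2$ functions whose Riemannian gradients span every tangent space. Then, for every $f$, the function $f+\sum_i\theta_iq_i$ is nondegenerate for almost every $\theta$. In particular, $f-\langle v,\cdot\rangle$ is nondegenerate for almost every $v\in\mathbb R^n$.*

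*Proof.* Nondegenerate stationary points are isolated by the inverse function theorem, so compactness gives finiteness.

Suppose $f_j\to f$ in $C^2$, with $f$ nondegenerate. Any sequence of stationary points for $f_j$ has a subsequence converging to a stationary point for $f$. Along it, the points $\bar y$ and the matrices $D\Phi_0(\bar y)$ converge. Regularity and invertibility are open conditions, which proves openness.

Cover each $U$ by countably many open sets $U'$ on which $d$ fixed gradients $\nabla(q_i\circ\psi)$ form an invertible matrix $J(\xi)$. Split $\theta=(\theta',\theta'')$ accordingly, and fix $\theta''$. On $p_0^{-1}(U')$, the perturbed map $\Phi_0$ has the form

$$J(p_0(y))\,(\theta'-\Theta(y)),$$

where $\Theta$ is locally Lipschitz and is $C^1$ near regular points. If there is a degenerate stationary point in $\psi(U')$, then $\theta'$ is either the image under $\Theta$ of a nonregular point or a critical value of $\Theta$. The first set is a locally Lipschitz image of a null set. The second is null by Sard's theorem for $C^1$ maps between spaces of equal dimension. Fubini's theorem completes the proof. ∎

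### 3.2 The index

Fix a nondegenerate stationary point and a chart as in Definition 2. Put

$$P=Dp_0(\bar y),\qquad T=\operatorname{range}P,\qquad\hat H=\nabla^2\hat f(\bar\xi)+(P^\dagger-I)/\lambda.$$

The matrix $P$ is symmetric. For $w\in T$ and $w'\perp T$, we have $D\Phi_0(\bar y)(P^\dagger w+w')=\hat Hw+w'/\lambda$. Hence the quadratic form $\langle\hat Hw,w\rangle$ is nondegenerate on $T$. The *index* of $\bar x$ is the number of its negative eigenvalues.

By the constant rank theorem, $p_0$ maps a neighborhood of $\bar y$ onto a $C^2$ submanifold $\mathcal S$. For $y$ near $\bar y$, the same theorem gives

$$T_{p_0(y)}\mathcal S=\operatorname{range}Dp_0(y),\qquad\operatorname{dist}(y,p_0^{-1}(\bar\xi))\le C\|p_0(y)-\bar\xi\|.\tag{3.3}$$

**Lemma 2.** *A nondegenerate stationary point of index zero is a strong local minimizer. One of positive index is not a local minimizer.*

*Proof.* The function $\hat F_0(p_0(y))=\hat f(p_0(y))+E_0(y)-\|y-p_0(y)\|^2/(2\lambda)$ has gradient $Dp_0(y)\Phi_0(y)$. Its Hessian at $\bar y$ is $P\hat HP$. The map $w\mapsto p_0(\bar y+P^\dagger w)=\bar\xi+w+o(\|w\|)$, $w\in T$, parametrizes $\mathcal S$ locally. Along it,

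$$\hat F_0=\varphi(\bar x)+\tfrac12\langle\hat Hw,w\rangle+o(\|w\|^2).$$

This proves the second assertion. For index zero, it gives quadratic growth on $\mathcal S$.

To extend this growth, let $\zeta$ minimize $\hat F_0+L\|\cdot-\xi\|^2$ on $\overline U$, where $L>0$ is fixed and makes this function strongly convex. As $\xi\to\bar\xi$, we have $\zeta\to\bar\xi$ and $2L(\xi-\zeta)-\nabla\hat f(\zeta)\in\partial G_0(\zeta)$. By (3.1), $\zeta=p_0(y)$ with $y\to\bar y$, so $\zeta\in\mathcal S$. Therefore

$$\hat F_0(\xi)\ge\varphi(\bar x)+c\|\zeta-\bar\xi\|^2+L\|\zeta-\xi\|^2\ge\varphi(\bar x)+\tfrac12\min(c,L)\|\xi-\bar\xi\|^2.\qquad∎$$

### 3.3 Estimates uniform in the smoothing parameter

**Lemma 3.** *Let $f$ be nondegenerate, with stationary points $\bar x_i$. For small $\mu\ge0$ there are Lipschitz curves $x_i(\mu)\in\mathcal M$, with $x_i(0)=\bar x_i$, and Lipschitz functions $c_i(\mu)$, differentiable for $\mu>0$, such that*

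$$F_\mu(x)\ge c_i(\mu)-C\|x-x_i(\mu)\|^2\quad\text{for all }x\in\mathcal M\text{ and all }i.\tag{E1}$$

*Moreover, for every $x\in\mathcal M$ and small $\mu>0$, with smoothed gradient $e$, there is $i$ such that*

$$\|x-x_i(\mu)\|\le C\|e\|,\qquad|F_\mu(x)-c_i(\mu)|\le C\|e\|^2,\tag{E2}$$

$$|\partial_\mu F_\mu(x)-c_i'(\mu)|\le C\|e\|.\tag{E3}$$

*Proof.* Work near one stationary point. By (3.2), $\Phi_\mu\to\Phi_0$ in $C^1$ and $\|\Phi_\mu-\Phi_{\mu'}\|\le C|\mu-\mu'|$. For small $\mu$, the map $y\mapsto y-D\Phi_0(\bar y)^{-1}\Phi_\mu(y)$ is a $\frac12$-contraction of a fixed small closed ball. Thus $\Phi_\mu$ has a unique zero $y_\mu$ there, and

$$\|y-y_\mu\|\le C\|\Phi_\mu(y)\|\tag{3.4}$$

on that ball. In particular, $y_\mu$ is Lipschitz in $\mu$. Put $x_i(\mu)=\psi(p_\mu(y_\mu))$ and $c_i(\mu)=F_\mu(x_i(\mu))$. Both are Lipschitz, and (2.6) gives (E1).

If $\|e\|$ is bounded away from zero, (E2) follows from boundedness. If $\|e\|$ and $\mu$ are small, then $x=\psi(\xi)$ is near some $\bar x_i$, and $y=\xi+\lambda\nabla G_\mu(\xi)$ is near $\bar y$. Now (3.4) gives the first inequality in (E2). Applying (2.6) at $x$ and at $x_i(\mu)$ gives the second.

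Apply the second inequality at $x_i(\mu)$ with a parameter $\mu'\to\mu$. By (2.7),

$$c_i(\mu')=F_{\mu'}(x_i(\mu))+\mathcal O(|\mu'-\mu|^2/\mu^2).$$

Hence $c_i'(\mu)=(\partial_\mu E_\mu)(y_\mu)$, whereas $\partial_\mu F_\mu(x)=(\partial_\mu E_\mu)(y)$. Definition 1 and (3.4) give (E3) for small $\|e\|$. Otherwise it follows from boundedness. ∎

We next describe the curvature near a nondegenerate point $\bar x$. Make an affine change of chart coordinates so that $\bar\xi=0$ and $D\psi(0)$ is an isometry. In these *normalized coordinates*, let $\Pi$ be the orthogonal projection onto $T$. Let $\bar H$ be the symmetric operator that represents the form of Section 3.2 on $T$ and vanishes on $T^\perp$.

We say that $\xi$ is *$(\eta,\mu)$-close* if

$$\|\xi\|\le\eta\sqrt\mu\quad\text{and}\quad\|\nabla\hat F_\mu(\xi)\|\le\eta.$$

In the next lemma, $o(1)$ tends to zero uniformly as $(\eta,\mu)\to0$.

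**Lemma 4.** *There is $\kappa_1>0$ with the following property. For small $\eta,\mu$ and any two $(\eta,\mu)$-close points $\xi,\xi'$, there is a symmetric matrix $H$ such that*

$$\nabla\hat F_\mu(\xi')-\nabla\hat F_\mu(\xi)=H(\xi'-\xi),\qquad-\kappa_1I\preceq H\preceq\frac{\ell_{\mathcal A}^2+o(1)}{\mu}I.$$

*For every $\delta\in\mathbb R^d$, it satisfies*

$$\|\delta-\Pi\delta\|+\|\Pi H\delta-\bar H\delta\|\le o(1)N(\delta),\qquad N(\delta):=\|\delta\|+\sqrt\mu\,\|H\delta\|.\tag{3.5}$$

*Proof.* Work first in the original coordinates, with $\Pi$ the orthogonal projection onto $T$ there. Let $y_t$, $0\le t\le1$, be the segment from $\xi+\lambda\nabla G_\mu(\xi)$ to $\xi'+\lambda\nabla G_\mu(\xi')$. It lies within $o(1)$ of $\bar y$. Put

$$P_*=\int_0^1Dp_\mu(y_t)\,dt=P+o(1).$$

By (3.2), both endpoints satisfy $\|p_0(y_t)-\bar\xi\|=o(\sqrt\mu)$. By (3.3), they lie within $o(\sqrt\mu)$ of $p_0^{-1}(\bar\xi)=\bar\xi+\lambda\partial G_0(\bar\xi)$. This set is convex, so the whole segment does too. Hence $\|p_0(y_t)-\bar\xi\|=o(\sqrt\mu)$ for all $t$. The tangent spaces of $\mathcal S$ vary in a Lipschitz way, so (3.2), (3.3) and symmetry give

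$$\|(I-\Pi)P_*\|=\|P_*(I-\Pi)\|=o(\sqrt\mu).\tag{3.6}$$

Near the segment, the $C^1$ map $p_\mu$ has the Lipschitz inverse $I+\lambda\nabla G_\mu$. Thus $G_\mu$ is $C^2$ near $p_\mu(y_t)$, and $Dp_\mu=(I+\lambda\nabla^2G_\mu)^{-1}$. Weak convexity and (2.5) give, at these points,

$$-\kappa I\preceq\nabla^2G_\mu\preceq\frac{\ell_{\mathcal A}^2+o(1)}{\mu}D\psi(\bar\xi)^\top D\psi(\bar\xi).$$

Inversion reverses the order of positive definite matrices, so $H_G=(P_*^{-1}-I)/\lambda$ obeys the same bounds. Since $\xi'-\xi=P_*(y_1-y_0)$, the matrix

$$H=H_G+\int_0^1\nabla^2\hat f(\xi+t(\xi'-\xi))\,dt$$

satisfies the secant identity. After normalization it has the stated bounds.

Given $\delta$, put $\zeta=P_*^{-1}\delta=\delta+\lambda H_G\delta$ and write $N=N(\delta)$. Then $\sqrt\mu\|\zeta\|\le CN$, and (3.6) gives

$$(I-\Pi)\delta=o(N),\qquad P_*\Pi\zeta=\delta+o(N).$$

Since $P$ is invertible on $T$ and $P_*=P+o(1)$, it follows that $\Pi\zeta=P^\dagger\delta+o(N)$. Therefore $\Pi H\delta=\Pi\hat H\Pi\delta+o(N)$.

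We have found $w\in T$ such that $\|\delta-w\|=o(N)$ and $\langle H\delta,w'\rangle=\langle\hat Hw,w'\rangle+o(N)\|w'\|$ for all $w'\in T$. This statement is preserved by a fixed linear change of coordinates, and it implies (3.5). ∎

## 4 Convergence of the homotopy smoothing framework

Write $F_k=F_{\mu_k}$. Both algorithms use $\mu_k=\mu_1k^{-a}$ and deterministic stepsizes satisfying

$$ck^{-b}\le\gamma_k\le Ck^{-b},\qquad\gamma_k\le(\ell_0+\ell_{\mathcal A}^2/\mu_k)^{-1},\tag{4.1}$$

where $\ell_0$ is given by Lemma 5 below. Let $z^k$ and $e_k$ be given by (2.4) at $(x^k,\mu_k)$, using a fixed Borel selection of the proximal map.

> **Algorithm 1 (Riemannian smoothing gradient method).** Choose $0<a=b<1$ and $x^1\in\mathcal M$. For $k\ge1$, set
> $$x^{k+1}=\mathcal R_{x^k}(-\gamma_ke_k).$$

> **Algorithm 2 (Riemannian smoothing stochastic gradient method).** Choose $0<2a<b<1$ and $x^1\in\mathcal M$. For $k\ge1$, draw $\omega_k$ and use $\nabla f(x^k,\omega_k)$ in place of $\nabla f(x^k)$. That is,
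> $$x^{k+1}=\mathcal R_{x^k}(-\gamma_k(e_k+W_k)),\qquad W_k=\mathcal P_{x^k}\big(\nabla f(x^k,\omega_k)-\nabla f(x^k)\big).$$

The schedules of [1] have $a=b=1/3$ and $(a,b)=(1/5,3/5)$. They satisfy (4.1) if the gradient bound $G$ used there is taken large enough and the stochastic stepsize is halved.

For Algorithm 2 we always make the following assumption. It holds for every finite sum of $C^2$ functions sampled independently.

**Assumption 2.** The samples are independent and identically distributed, and $f=\mathbb Ef(\cdot,\omega)$. On $\mathbb B$, the gradients and Hessians of the functions $f(\cdot,\omega)$ are uniformly bounded, and the Hessians are equicontinuous.

**Lemma 5.** *There is $\ell_0\ge1$, depending only on $\mathcal M$, $\mathcal R$, $\ell_h$ and bounds on the first two derivatives of the smooth data, such that the following hold.*

(a) *Algorithm 1 satisfies $F_k(x^{k+1})\le F_k(x^k)-\frac12\gamma_k\|e_k\|^2$. Algorithm 2 satisfies*

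$$F_k(x^{k+1})\le F_k(x^k)-\gamma_k\|e_k\|^2-\gamma_k\langle e_k,W_k\rangle+C\gamma_k^2/\mu_k.$$

(b) *Two runs with the same samples satisfy $\|x^{k+1}-x'^{k+1}\|\ge\gamma_k\|x^k-x'^k\|$.*

*Weak convexity is not required.*

*Proof.* Drop the index $k$, and let $s$ be the bounded search direction, $e$ or $e+W$. By (2.2), (2.5) and $\gamma\ell_{\mathcal A}^2/\mu\le1$,

$$F_\mu(\mathcal R_x(-\gamma s))\le F_\mu(x)-\gamma\langle e,s\rangle+\tfrac12\gamma^2(\ell_{\mathcal A}^2/\mu+C)\|s\|^2.$$

Taking $\ell_0\ge C$ proves (a).

For (b), put $\delta=x'-x$ and $\zeta=s'-s$. Add the inequalities (2.5) at $x$ and $x'$ for the sampled objective, and use (2.1). This gives $\langle\zeta,\delta\rangle\le(\ell_{\mathcal A}^2/\mu+C)\|\delta\|^2$. Hence $\|\delta-\gamma\zeta\|\ge\gamma(\ell_0-C)\|\delta\|$. By (2.2), the distance between the new iterates is at least

$$\|\delta-\gamma\zeta\|-C\gamma(\|\delta\|+\gamma\|\zeta\|)\ge(1-C\gamma)\|\delta-\gamma\zeta\|-2C\gamma\|\delta\|.$$

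Since $\gamma\le1/\ell_0$, this is at least $\gamma\|\delta\|$ for large $\ell_0$. ∎

### 4.1 Convergence of the iterates

Put $r_k=k^{-1}$ for Algorithm 1, and $r_k=k^{a-b}+k^{b-a-1}$ for Algorithm 2. In both cases $r_k$ decreases and $r_k=o(\mu_k)$.

**Proposition 2.** *Suppose that (E1) and (E2) hold for all smoothed gradients, with finitely many distinct points $\bar x_i$, Lipschitz curves $x_i(\mu)$ starting at them, and Lipschitz functions $c_i$. Here $h$ need not be weakly convex. Then for every $x^1$, almost surely in the case of Algorithm 2, there is $i$ such that*

$$\|x^k-x_i(\mu_k)\|^2+\mu_k\|e_k\|^2=\mathcal O(r_k).\tag{4.2}$$

*In particular,*

$$\|x^k-\bar x_i\|=o(\sqrt{\mu_k})\quad\text{and}\quad e_k\to0.\tag{4.3}$$

*Proof.* **Step 1: windows.** Divide the indices into consecutive windows $[k_t,k_{t+1})$ on which the sum of the stepsizes lies in $[1,2]$. Their lengths are $\mathcal O(k_t^b)$, so $k_{t+1}/k_t\to1$. Put

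$$\tau_t=r_{k_t},\qquad I_t=\sum_{k_t\le k<k_{t+1}}\gamma_k\|e_k\|^2.$$

Over a window, $\mu_k$ varies by $\mathcal O(k_t^{b-a-1})=\mathcal O(\tau_t)$. We claim that, for large $t$ and $k_t\le j\le l\le k_{t+1}$,

$$F_l(x^l)\le F_j(x^j)-\frac14\sum_{k=j}^{l-1}\gamma_k\|e_k\|^2+C\tau_t,\tag{4.4}$$

$$\|x^l-x^j\|^2\le C(I_t+\tau_t).\tag{4.5}$$

For Algorithm 1, these follow from Lemma 5(a), (2.3) and the Cauchy–Schwarz inequality. In that case (4.5) holds without $\tau_t$.

For Algorithm 2, let $\sigma>0$ bound $\|W_k\|$, and put $\alpha_j=(\sigma^2\sup_{k\ge j}\gamma_k)^{-1}$. By Hoeffding's lemma,

$$\exp\Big(-\alpha_j\sum_{k=j}^{l-1}\gamma_k\big(\langle e_k,W_k\rangle+\tfrac12\|e_k\|^2\big)\Big)$$

is a supermartingale in $l$. The probability that it ever exceeds $j^2$ is at most $j^{-2}$. By the Borel–Cantelli lemma, almost surely, for all large $j$ and all $l>j$,

$$-\sum_{k=j}^{l-1}\gamma_k\langle e_k,W_k\rangle\le\frac12\sum_{k=j}^{l-1}\gamma_k\|e_k\|^2+Cj^{-b}\log j.$$

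The terms $\gamma_k^2/\mu_k$ sum to $\mathcal O(\tau_t)$ over a window, so (4.4) follows.

Azuma's inequality and a union bound give $\|\sum_{k=j}^{l-1}\gamma_kW_k\|^2\le Ck_t^{-b}\log k_t$ within all sufficiently late windows, almost surely. The retraction remainders sum to $\mathcal O(k_t^{-b})$. This proves (4.5).

**Step 2: convergence.** Choose $j_t$ in the $t$th window with $\|e_{j_t}\|^2\le I_t$. Let $\mathcal C=\{\bar x_i\}$. By (E2) and (4.5), every iterate in this window lies within $C\sqrt{I_t}+o(1)$ of $\mathcal C$. Thus $V_t=F_{k_t}(x^{k_t})$ satisfies

$$\operatorname{dist}(V_t,\varphi(\mathcal C))\le C\sqrt{I_t}+o(1),\qquad V_{t+1}\le V_t-I_t/4+o(1).$$

Suppose that the bounded sequence $V_t$ does not converge. Choose a closed interval of positive length, strictly between its lower and upper limits, that misses the finite set $\varphi(\mathcal C)$. For large $t$, the sequence decreases whenever it is in this interval, and it cannot jump upward over the interval. This is a contradiction.

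Hence $V_t$ converges and $I_t\to0$. Since the step lengths tend to zero and $\mathcal C$ is finite, $x^k$ converges to one $\bar x_i$. For large $t$, this $i$ is the one occurring in (E2) at $j_t$.

**Step 3: rate.** Put $D(k)=F_k(x^k)-c_i(\mu_k)$ and $D_t=D(k_t)$. Since $c_i$ is Lipschitz, (4.4) also holds with $D(k)$ in place of $F_k(x^k)$. By (E2), $|D(j_t)|\le CI_t$. Applying (4.4) after $j_t$, before $j_t$, and over the whole window gives

$$D_{t+1}\le C(I_t+\tau_t),\qquad-D_t\le C(I_t+\tau_t),\qquad D_{t+1}\le D_t-I_t/4+C\tau_t.$$

Eliminating $I_t$, we obtain

$$(1+c)D_{t+1}\le D_t+C\tau_t,\qquad(1+c)(-D_t)\le-D_{t+1}+C\tau_t.$$

Since $\tau_{t+1}/\tau_t\to1$, the first inequality gives $D_t\le C\tau_t$. Iterating the second toward infinity gives $-D_t\le C\tau_t$, because $D_t$ is bounded and $\tau_t$ decreases. Therefore $I_t=\mathcal O(\tau_t)$. By (E2), (4.4) and (4.5), throughout the window,

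$$\|x^k-x_i(\mu_k)\|^2\le C\tau_t,\qquad D(k)\le C\tau_t.$$

Finally, consider the trial point $x^+=\mathcal R_{x^k}(-\gamma e_k)$ with $\gamma=(\ell_0+\ell_{\mathcal A}^2/\mu_k)^{-1}$. The deterministic estimate of Lemma 5(a) and (E1) give

$$\tfrac12\gamma\|e_k\|^2\le D(k)+C\|x^+-x_i(\mu_k)\|^2\le C\tau_t+C\gamma^2\|e_k\|^2.$$

As $\gamma$ is of order $\mu_k$ and tends to zero, (4.2) follows. ∎

### 4.2 Instability of saddle points

**Proposition 3.** *Let $h$ be weakly convex, and let $\bar x$ be a nondegenerate stationary point of index $\iota\ge1$. For Algorithm 1, and for almost every sample sequence in Algorithm 2, there is $\eta>0$ such that the following holds for all large $K$. The set $\Omega_K$ of points $x^K$ whose iterates are $(\eta,\mu_k)$-close for every $k\ge K$ has Hausdorff dimension at most $d-\iota$.*

*Proof.* Use normalized coordinates, and put $\Gamma(\xi)=D\psi(\xi)^\top D\psi(\xi)=I+\mathcal O(\|\xi\|)$. In these coordinates the noise is the vector field

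$$X_k=\Gamma^{-1}\nabla\big(f(\psi(\cdot),\omega_k)-\hat f\big).$$

For Algorithm 1, set $X_k=0$.

**Step 1: averaging the noise.** The matrices $Z_k=DX_k(0)$ are independent, bounded and centered. Define

$$S_1=0,\qquad S_{k+1}=(1-\gamma_k)S_k+\gamma_kZ_k.$$

The sum $u_k$ of the squared weights of the $Z_j$ in $S_k$ satisfies $u_{k+1}\le(1-\gamma_k)u_k+\gamma_k^2$. Since $b<1$, induction gives $u_k=\mathcal O(k^{-b})$. Hoeffding's inequality and the Borel–Cantelli lemma yield $\|S_k\|^2=\mathcal O(k^{-b}\log k)$ almost surely. Thus $S_k=o(\sqrt{\mu_k})$ for Algorithm 2, while $S_k=0$ for Algorithm 1.

Fix such a sample sequence. Below, $o(1)$ tends to zero as $\eta\to0$ and $k\to\infty$, uniformly over the runs considered.

**Step 2: the difference of two runs.** The iteration reads

$$\xi^+=\xi+w+\hat\Xi(\xi,w),\qquad w=-\gamma_k\big(\Gamma(\xi)^{-1}\nabla\hat F_{\mu_k}(\xi)+X_k(\xi)\big).$$

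Here $\hat\Xi$ is $C^2$, with $\hat\Xi(\xi,0)=0$ and $D_w\hat\Xi(\xi,0)=0$ for all $\xi$. Hence $D_\xi\hat\Xi=o(\|w\|)$ and $D_w\hat\Xi=\mathcal O(\|w\|)$.

Take two runs starting in $\Omega_K$, and let $\delta=\delta_k$ be their difference in the chart. Let $H$ and $N=N(\delta)$ be given by Lemma 4. We have $\Gamma^{-1}-I=o(\sqrt{\mu_k})$, both gradients are $o(1)$, and $\gamma_k=\mathcal O(\mu_k)$. The derivatives $DX_k$ are equicontinuous. Subtracting the two updates therefore gives

$$\delta_{k+1}=\delta-\gamma_kH\delta-\gamma_kZ_k\delta+\gamma_k\,o(N).$$

Put $\tilde\delta_k=(I+S_k)\delta_k$. The recursion for $S_k$ cancels the term $\gamma_kZ_k\delta$, and $S_{k+1}H\delta=o(N)$. Thus

$$\tilde\delta_{k+1}=\tilde\delta_k-\gamma_kH\delta+\gamma_k\,o(N).\tag{4.6}$$

**Step 3: spectral estimates.** Let $\Pi_-$ project onto the negative eigenspace of $\bar H$, and let $\nu>0$ be the smallest modulus of its negative eigenvalues. Write $H=H^+-H^-$ for the decomposition into positive and negative parts. Lemma 4 and (4.1) give

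$$\gamma_k\|H^+\|\le\tfrac32,\qquad N^2\le C\big(\|\delta\|^2+\langle H^+\delta,\delta\rangle\big).\tag{4.7}$$

Let $q$ be a unit eigenvector of $H$ with eigenvalue $t\in[-\kappa_1,0)$. Then $N(q)\le2$, so (3.5) gives $q-\Pi q=o(1)$ and $(\bar H-t)\Pi q=o(1)$. On the positive eigenspace of $\bar H$, the operator $\bar H-t$ is uniformly positive definite. Since $\bar H$ is invertible on $T$, we conclude that $q=\Pi_-q+o(1)$. Summing over an orthonormal family of these eigenvectors yields

$$\langle H^-\delta,\delta\rangle\le\kappa_1\|\Pi_-\delta\|^2+o(\|\delta\|^2).\tag{4.8}$$

**Step 4: an invariant cone.** Put

$$\theta=\min\{1/4,\ \nu/(2\kappa_1)\},\qquad Q(\delta)=\|\Pi_-\delta\|^2-\theta\|\delta\|^2.$$

Expand $Q$ using (4.6), and drop the nonnegative square coming from $\Pi_-$. Since $\|\tilde\delta_k-\delta\|\,\|H\delta\|=o(N^2)$, we get

$$\frac{Q(\tilde\delta_{k+1})-Q(\tilde\delta_k)}{\gamma_k}\ge-2\langle\Pi_-\delta,H\delta\rangle+\theta\big(2\langle H\delta,\delta\rangle-\gamma_k\|H\delta\|^2\big)-o(N^2).$$

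By (3.5), the first term is at least $2\nu\|\Pi_-\delta\|^2-o(N^2)$. By (4.7) and (4.8), the expression in parentheses is at least $\frac12\langle H^+\delta,\delta\rangle-2\kappa_1\|\Pi_-\delta\|^2-o(N^2)$. Hence

$$\frac{Q(\tilde\delta_{k+1})-Q(\tilde\delta_k)}{\gamma_k}\ge\nu\|\Pi_-\delta\|^2+\frac\theta2\langle H^+\delta,\delta\rangle-o(N^2).$$

If $Q(\tilde\delta_k)>0$, then $\|\Pi_-\delta\|^2\ge\theta\|\delta\|^2/2$ for large $k$. By (4.7), the right side is then nonnegative, provided $\eta$ is small and $K$ is large. So $Q(\tilde\delta_k)$ never decreases once it is positive.

Both runs converge to $\bar x$, so $Q(\tilde\delta_k)\to0$. It follows that $Q(\tilde\delta_K)\le0$, and therefore

$$\|(I-\Pi_-)(I+S_K)\delta_K\|\ge\tfrac12\|\delta_K\|.$$

Thus $\Omega_K$ is a Lipschitz image of a subset of $\mathbb R^{d-\iota}$. ∎

### 4.3 Riemannian smoothing gradient method

**Theorem 1.** *Suppose that Assumption 1 holds, $h$ is weakly convex, and $f$ is nondegenerate. (By Proposition 1, the last condition holds after almost every linear perturbation of $f$.) Then Algorithm 1 has the following properties.*

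(i) *For every $x^1$, the iterates converge to a stationary point $x^*$, with $\|x^k-x^*\|=\mathcal O(k^{-a})$. The test*

$$\max\{\|e_k\|,\ \|\mathcal A(x^k)-z^k\|\}\le\epsilon$$

*holds for some $k=\mathcal O(\epsilon^{-1/a})$.*

(ii) *For all $x^1$ outside a set of Hausdorff dimension at most $d-1$, the limit is a strong local minimizer of (1.1).*

*Proof.* By Lemma 3 and Proposition 2, $x^k\to\bar x_i$ and $e_k\to0$. For $\mu\in[\mu_{k+1},\mu_k]$, the $C/\mu$-Lipschitz continuity of the gradient and (2.7) give

$$\|\operatorname{grad}F_\mu(x^{k+1})\|\le C(\|e_k\|+1/k).$$

For large $k$, (E3) therefore applies at $(x^{k+1},\mu)$ with this same $i$. Integrating it in $\mu$ and using Lemma 5(a), we obtain

$$\begin{aligned}D(k+1)&\le D(k)-\frac{\gamma_k}2\|e_k\|^2+\frac{C\mu_k}{k}\Big(\|e_k\|+\frac1k\Big)\\&\le D(k)-\frac{\gamma_k}4\|e_k\|^2+\frac{C\gamma_k}{k^2}.\end{aligned}$$

Thus (4.4) for $D$, and also (4.5), hold with $\tau_t=k_t^{-2}$. The curve $x_i(\mu_k)$ moves by $\mathcal O(1/k_t)$ over a window. Repeating Step 3 of Proposition 2 gives

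$$\|x^k-x_i(\mu_k)\|=\mathcal O(1/k),\qquad\|e_{j_t}\|=\mathcal O(1/k_t).$$

Since $\|x_i(\mu_k)-\bar x_i\|\le C\mu_k$ and $\|\mathcal A(x^k)-z^k\|\le\ell_h\mu_k$, this proves (i).

If the limit is not a strong local minimizer, its index is positive by Lemma 2. By (4.3), $x^K\in\Omega_K$ for all large $K$. By Lemma 5(b), $x^1$ is a Lipschitz function of $x^K$. Proposition 3 now places the exceptional initial points in a countable union of sets of Hausdorff dimension at most $d-1$. ∎

**Remark 1.** The proof shows that a point of index $\iota$ attracts a set of dimension at most $d-\iota$. The test in (i) is the stopping test of [1], and its exponent $1/a$ can be arbitrarily close to $1$. This bound is asymptotic for each run. Unlike the bound in [1], it is not uniform over a class of problems.

### 4.4 Riemannian smoothing stochastic gradient method

**Theorem 2.** *Under the hypotheses of Theorem 1 and Assumption 2, Algorithm 2 has the following properties.*

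(i) *For every $x^1$, the iterates converge almost surely to a stationary point $x^*$, with*

$$\|x^k-x^*\|=\mathcal O\big(k^{-a}+k^{(a-b)/2}+k^{(b-a-1)/2}\big).$$

(ii) *For almost every $x^1$, the limit is almost surely a strong local minimizer of (1.1).*

*Proof.* Lemma 3 and Proposition 2 give (i).

Consider the measurable set of pairs $(x^1,(\omega_k))$ for which (4.3) holds at a point of positive index. For almost every sample sequence, Proposition 3 and Lemma 5(b) show that its section in $\mathcal M$ is null. By Fubini's theorem, its section has probability zero for almost every $x^1$. Proposition 2 and Lemma 2 now give (ii). ∎

For the exponents $(1/5,3/5)$ of [1], the rate in (i) is $\mathcal O(k^{-1/5})$.

### 4.5 Smoothing methods without weak convexity

**Theorem 3.** *Suppose that Assumption 1 holds, together with Assumption 2 for Algorithm 2. Make no further assumption on $h$. For almost every $u\in\mathbb R^m$, and then for almost every $v\in\mathbb R^n$, conclusions (i) and (ii) of Theorems 1 and 2 hold for*

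$$\min_{x\in\mathcal M}\ f(x)-\langle v,x\rangle+h(\mathcal A(x)+u).\tag{4.9}$$

*Proof.* We show that every run eventually coincides with a run on a weakly convex minorant of the objective.

**Step 1: the graph of proximal subgradients.** For $\rho\ge0$, let $\Lambda_\rho$ be the set of pairs $(z,Y)$ such that

$$h(z')\ge h(z)+\langle Y,z'-z\rangle-\tfrac\rho2\|z'-z\|^2\quad\text{for all }z'.\tag{4.10}$$

The union $\Lambda=\bigcup_\rho\Lambda_\rho$ is definable, and it contains every pair produced by (2.4).

For a positive integer $j$, pairs in $\Lambda_j$ satisfy $\langle Y-Y',z-z'\rangle\ge-j\|z-z'\|^2$. Hence $(z,Y)\mapsto z+Y/(2j)$ has a Lipschitz inverse on its image. Thus $\dim\Lambda\le m$.

Partition $\Lambda$ into finitely many cells on which the least admissible $\rho$ in (4.10) is continuous. Let $\mathcal Z$ be the union of their frontiers, so that $\dim\mathcal Z<m$. A point of $\overline\Lambda\setminus\mathcal Z$ lies in one cell and in the closure of no other. It therefore has a neighborhood whose intersection with $\Lambda$ is contained in a single $\Lambda_j$.

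**Step 2: generic perturbations.** Consider the pairs

$$(u,v)=\big(z-\mathcal A(x),\ \nabla f(x)+D\mathcal A(x)^\top Y+w\big),\qquad x\in\mathcal M,\ w\perp T_x\mathcal M,\ (z,Y)\in\mathcal Z.$$

They form a $C^1$ image of a set of dimension at most $n+m-1$, which is null. Fix $(u,v)$ outside this set, and apply (2.4) to (4.9). We claim that there are an integer $j\ge1$ and $\eta_0>0$ such that

$$\mu<\eta_0,\quad\|e\|<\eta_0\quad\Longrightarrow\quad(z,Y)\in\Lambda_j.\tag{4.11}$$

Otherwise there is a sequence with $\mu_l\to0$, $e_l\to0$ and $(z_l,Y_l)\notin\Lambda_l$. Along a subsequence, $(x_l,z_l,Y_l)\to(x,z,Y)$, where

$$z=\mathcal A(x)+u,\qquad\mathcal P_x(\nabla f(x)-v+D\mathcal A(x)^\top Y)=0.$$

By the choice of $(u,v)$, we have $(z,Y)\in\overline\Lambda\setminus\mathcal Z$. This contradicts Step 1.

**Step 3: a weakly convex minorant.** Let $h^{(j)}$ be the proximal hull of $h$: the supremum of all functions $q\le h$ for which $q+\frac j2\|\cdot\|^2$ is affine. It is finite, definable and $j$-weakly convex. It is also $\ell_h$-Lipschitz, because $q(\cdot+w)-\ell_h\|w\|$ is admissible whenever $q$ is.

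By Proposition 1, for each $u$ and almost every $v$, the problems obtained from (4.9) by replacing $h$ with $h^{(j)}$ are nondegenerate for all integers $j\ge1$. Restrict to such $v$, and take $j$ from (4.11). We may assume $\eta_0\le1/(2j)$.

If $(z,Y)\in\Lambda_j$, the right side of (4.10) is one of the minorants $q$. Hence $h^{(j)}(z)=h(z)$, and $z=\operatorname{prox}_{\mu h^{(j)}}(z+\mu Y)$ for $\mu<\eta_0$. Under the conditions of (4.11), the two problems therefore have the same smoothed value and the same smoothed gradient.

**Step 4: transfer.** Take the points $\bar x_i$, curves $x_i$ and functions $c_i$ supplied by Lemma 3 for $h^{(j)}$. Inequality (E1) holds for $h$ because $h\ge h^{(j)}$. Inequalities (E2) hold by Step 3 when $\|e\|<\eta_0$, and by boundedness otherwise. Proposition 2 thus applies to (4.9) and gives (4.2) and (4.3). In particular, the limit is stationary.

Since $e_k\to0$, (4.11) shows that the run eventually coincides with a run for $h^{(j)}$ with the same samples. The rates of Theorems 1 and 2 follow, since their proofs concern only large $k$.

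Passing to the limit in $h^{(j)}(z^k)=h(z^k)$ shows that the two objectives agree at $\bar x_i$. If its index is zero, $\bar x_i$ is a strong local minimizer of the smaller objective, and hence of (4.9).

If its index is positive, then $x^K$ belongs to the set $\Omega_K$ of Proposition 3 for $h^{(j)}$, for all large $K$. Lemma 5(b) applies to $h$ itself. The exceptional initial points are therefore controlled exactly as in Theorems 1 and 2. ∎

## 5 Examples

### 5.1 Sparse principal component analysis

On the Stiefel manifold $\{X\in\mathbb R^{n\times r}:X^\top X=I\}$, consider

$$\min_X\ -\operatorname{tr}(X^\top\Sigma XD)+\alpha\|X\|_1,$$

where $\alpha>0$ and $D$ is diagonal with distinct nonzero entries. This includes the usual one-component problem.

The map $X\mapsto XDX^\top$ is an immersion. Indeed, its derivative along a tangent vector $X\Omega+X_\perp B$, with $\Omega$ skew, vanishes only if $BD=0$ and $\Omega D=D\Omega$. These equations force $B=0$ and $\Omega=0$.

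Proposition 1 therefore applies to the entries of $XDX^\top$. For almost every symmetric $\Sigma$, Algorithm 1 converges from almost every initial point to a strong local minimizer, with no perturbation of the problem. For $D=I$ and $r>1$, our results require a linear perturbation, which may be arbitrarily small.

### 5.2 Compressed modes

The compressed modes problem minimizes a quadratic form plus $\alpha\|X\|_1$ on the Stiefel manifold. Its purpose is to produce localized columns. If two columns $X_1,X_2$ have disjoint supports, the normal vector $(X_2,X_1,0,\dots,0)$ is supported on zero entries of $X$. The support subspace is then not transversal to the manifold. Theorem 1 covers this situation, because it perturbs only $f$ and requires no transversality.

### 5.3 The translation in Theorem 3 is necessary

Let $\mathcal M\subset\mathbb R^2$ be a closed semialgebraic $C^3$ curve containing $[-2,2]\times\{0\}$, with the exponential retraction. Write $x$ for the first coordinate, and take

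$$h(z)=|z_1|-|z_2|,\qquad\mathcal A(x)=(x,x),\qquad f(x)=-vx,\qquad0<v<1.$$

On the segment, $\varphi(x)=-vx$ has no stationary point. Take $\mu_1\le1$ and $x^1\in(-1,0)$. For negative iterates on the segment, Algorithm 1 reads

$$x^{k+1}=\begin{cases}x^k+\gamma_kv,&x^k\le-\mu_k,\\(1-\gamma_k/\mu_k)x^k-\gamma_k(1-v),&-\mu_k<x^k<0.\end{cases}$$

Since $\gamma_k\le\mu_k/2$, the iterates remain negative, and $x^{k+1}\ge\min\{x^k+\gamma_kv,-\mu_k\}$. As $\sum_k\gamma_k=\infty$ and $\mu_k\downarrow0$, they converge to $0$.

Thus, without weak convexity and without translating $\mathcal A$, the method can converge to a nonminimizer for open sets of linear perturbations and initial points.

## 6 Conclusions

On generic definable problems, Riemannian smoothing gradient methods converge to strong local minimizers from almost every initial point. For weakly convex $h$, a linear perturbation of $f$ suffices. For an arbitrary Lipschitz definable $h$, a translation of $\mathcal A$ is also needed, and no regularity condition remains. The guarantees are asymptotic, and bounding the time spent near saddle points is left open.
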